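\documentclass[12pt,a4paper]{article}

\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\eps{\varepsilon}
\def\T{\top}
\def\sz{\Sigma_Z}
\def\szy{\Sigma_{Z|Y}}
\def\sw{\Sigma_W}
\def\tr{{\rm tr}}
\def\ind{\mathbf{1}}
\def\cE{\mathcal{E}}
\def\bX{\mathbf{X}}
\def\by{\mathbf{y}}
\def\bZ{\mathbf{Z}}
\def\bW{\mathbf{W}}
\def\bV{\mathbf{V}}
\def\bF{\mathbf{F}}
\def\bG{\mathbf{G}}
\def\bI{\mathbf{I}}
\def\be{\mathbf{e}}

\title{A Short Proof of the Excess Risk Bound for Interpolating
Discriminants in Gaussian Latent Mixtures}
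\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bing and Wegkamp bounded the excess risk of a classifier, built from the
minimum-norm interpolator and a hold-out intercept, when the features are noisy
linear images of a low-dimensional Gaussian mixture. We give a short proof of
their theorem. An elementary identity shows that the latent direction of the
interpolator solves a low-dimensional ridge regression with slightly perturbed
labels. Two applications of the Hanson--Wright inequality control this
regression, and Taylor's formula turns the estimate into a risk bound. The
singular vectors of the data matrix play no role. The resulting rate is also
sharper: it has no logarithmic factor and does not involve the condition number
of the loadings.
\end{abstract}

\noindent{\em Keywords:} Benign overfitting, discriminant analysis, factor
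model, minimum-norm interpolation, ridge regression.

\section{Introduction}

We study the prediction of a binary label from $p$ features, given a training
matrix $\bX\in\RR^{n\times p}$ and labels $\by\in\{0,1\}^n$. When $p$ is much
larger than $n$, the least squares solution of smallest norm,
$\wh\theta=\bX^+\by$, typically fits every label exactly. It may nevertheless
predict well. For regression this was shown by \citet{BLLT20} and, in factor
models, by \citet{BSW22}. For classification in mixture models, see
\citet{WT20}, \citet{CGB21} and \citet{TCFB25}.

\citet{BW24}, henceforth BW, treat features driven by a $K$-dimensional
Gaussian mixture, with possibly unequal class probabilities and a Bayes error
that need not vanish. They combine $\wh\theta$ with an intercept computed from a
hold-out sample. Their main result, Theorem 12, bounds the excess risk of this
classifier. (Statement numbers and comparisons refer to the arXiv version.) Most
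of the work lies in their Theorem 8, which says that $\wh\theta$ recovers the
optimal direction in the latent space. Its proof separates the leading $K$
singular vectors of $\bX$ from the others. It then compares the right singular
vectors with the loadings and, extending \citet{Bai03}, the left ones with the
factors. Nine supporting results are used, six of them imported from other
papers. The passage to the excess risk relies further on a margin inequality and
on intercept calculations from \citet{BW23}. We know of no other proof of these
two theorems.

\subsection{Our contributions}

We prove both theorems from the definitions. The only non-elementary results we
quote are the Hanson--Wright inequality and the usual net bound for an operator
norm. There are two simplifications.

First, we split $\RR^p$ along the column space of the loading matrix, which is
not random. A few lines of algebra then give a $K\times K$ linear system for the
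estimated direction (Proposition \ref{prop_ridge}). Its matrix is close to the
identity and its right-hand side is close to the optimal direction, which yields
Theorem \ref{thm_direction}. Second, the risk of a hyperplane in the latent space
is smooth near its minimizer, and so grows at most quadratically. Second moments
therefore suffice for both the test point and the hold-out sample. This leads to
Theorem \ref{thm_risk}, which implies the main theorem of BW. We also make
explicit an independence assumption on the noise that BW use in their proof, and
we show that their conclusions can fail without it (Remark \ref{rem_noise}).

The ideas behind both steps are known. That many low-variance directions act as
a ridge penalty on the remaining ones is explained by \citet{KLS20} and
\citet{BMR21}. The corresponding split of the feature space underlies the bounds
of \citet{TB23}, \citet{LS22} and \citet{BS26}. These three papers assume a
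linear model with noise independent of the features, which does not hold for our
labels. Closest to Proposition \ref{prop_ridge} are an identity of \citet{TB23}
for the leading coordinates of the interpolator, and the deterministic bound of
\citet[Theorem 1]{Sha23}, which compares these coordinates with weighted least
squares for arbitrary labels. Shamir applies his bound with $K$ fixed and, in his
Gaussian example, with $p\gg n^3\log p$. Our variant moves the fluctuation of the
noise Gram matrix into the labels, so that it needs no weights, no Woodbury
formula and no expansion of an inverse. The quadratic expansion of the error of
a linear discriminant is classical; see \citet{Efr75}. Our contribution is to
arrange these ideas into a short and complete proof.

Section \ref{sec_background} describes the model and the classifier. Section
\ref{sec_ridge} contains the identity, and Section \ref{sec_rates} states the
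rates and compares them with those of BW. The proofs are in Section
\ref{sec_proofs}, and two standard lemmas are proved in Section \ref{sec_aux}.

\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the
operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and
$\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm of a random variable. We put
$\|v\|_M^2=v^\T Mv$ and $x\wedge y=\min\{x,y\}$. The Moore--Penrose inverse of
$M$ is $M^+$, and $\Phi$ is the standard normal distribution function. Constants,
including those implied by $\lesssim$ and $O(\cdot)$, depend only on the
parameters $\sigma$ and $\pi_0$ below. In statements that assume
$\Delta\asymp1$, they may also depend on the upper and lower bounds for $\Delta$.

\section{Background}\label{sec_background}

The observations are independent copies of $(X,Y)\in\RR^p\times\{0,1\}$, where
\[
X=AZ+W
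\]
and the following conditions hold.
\begin{itemize}
\item[(i)] The noise $W$ is independent of the pair $(Z,Y)$.
\item[(ii)] The factor $Z\in\RR^K$ has mean zero; its covariance is denoted by
$\sz$.
\item[(iii)] The deterministic matrix $A\in\RR^{p\times K}$ has full column rank.
\item[(iv)] Given $Y=k$, the law of $Z$ is $N_K(\alpha_k,\szy)$, with $\szy$
positive definite.
\item[(v)] $W=\sw^{1/2}V$ with $\sw\ne0$. The entries of $V$ are independent,
with mean zero and variance one, and
$\EE\exp(u^\T V)\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in\RR^p$.
\item[(vi)] The class probabilities $\pi_k=\PP\{Y=k\}$ are positive constants.
\end{itemize}
This is the model of BW; the wording of (v) is discussed in Remark
\ref{rem_noise}. Stacking the training observations as rows gives
$\bX=\bZ A^\T+\bW$ and $\bW=\bV\sw^{1/2}$.

The benchmark is the Bayes error $R_z^*=\inf_h\PP\{h(Z)\ne Y\}$ of an observer
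who sees $Z$. By Lemma \ref{lem_pop}, it is attained by
$\ind\{z^\T\beta+\beta_0>0\}$, where
\begin{equation}\label{def_beta}
\beta=\pi_0\pi_1\sz^{-1}(\alpha_1-\alpha_0),\qquad
\beta_0=-\tfrac12(\alpha_0+\alpha_1)^\T\beta
+\left[1-(\alpha_1-\alpha_0)^\T\beta\right]\ell(\pi_1).
\end{equation}
Here $\ell(q)=q(1-q)\log\{q/(1-q)\}$, with $\ell(0)=\ell(1)=0$. The separation
of the classes is $\Delta=\|\alpha_1-\alpha_0\|_{\szy^{-1}}$.

Let $\wh\pi_1$ be the proportion of ones in $\by$. In an independent hold-out
sample of size $n'$, let $\wt n_k$ be the number of observations with label $k$,
and let $\wt\mu_k$ be the average of their features (zero if $\wt n_k=0$). The
classifier of BW is
\begin{equation}\label{def_g}
\wt g(x)=\ind\{x^\T\wh\theta+\wt\beta_0>0\},\qquad
\wt\beta_0=-\tfrac12(\wt\mu_0+\wt\mu_1)^\T\wh\theta
+\left[1-(\wt\mu_1-\wt\mu_0)^\T\wh\theta\,\right]\ell(\wh\pi_1),
\end{equation}
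with $\wh\theta=\bX^+\by$. Since
$X^\T\wh\theta=Z^\T A^\T\wh\theta+W^\T\wh\theta$, the vector $A^\T\wh\theta$ is
the implicit estimate of $\beta$.

\section{Interpolation as ridge regression}\label{sec_ridge}

Let $B=A(A^\T A)^{-1}$, so that $Q=\bI_p-BA^\T$ is the orthogonal projection
onto the orthogonal complement of the columns of $A$. Define
\[
\bF=\bX B=\bZ+\bW B,\qquad \bG=\bX Q\bX^\T=\bW Q\bW^\T.
\]
Thus $\bF$ is a noisy copy of $\bZ$, while $\bG$ involves only the noise. The
following deterministic statement is the core of the proof.

\begin{prop}\label{prop_ridge}
Suppose that $\|\bG-\tau\bI_n\|\le\eta\tau$ for some $\tau>0$ and $\eta\le1/2$.
Then $\bX\wh\theta=\by$, $\|\wh\theta\|^2\le2n/\tau$, and
\begin{equation}\label{eq_ridge}
\left\{\bF^\T\bF+\tau(A^\T A)^{-1}\right\}A^\T\wh\theta=\bF^\T(\by+\be)
\end{equation}
for a vector $\be\in\RR^n$ with $\|\be\|\le2\eta\sqrt n$.
\end{prop}

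\begin{proof}
We have $\bX\bX^\T\succeq\bG\succeq(\tau/2)\bI_n$. Hence $\wh\theta=\bX^\T a$,
where $a=(\bX\bX^\T)^{-1}\by$ satisfies $\|a\|\le2\sqrt n/\tau$. It follows that
$\bX\wh\theta=\by$ and $\|\wh\theta\|^2=a^\T\by\le2n/\tau$. Moreover,
\[
\by=\bX(BA^\T+Q)\wh\theta=\bF A^\T\wh\theta+\bG a.
\]
With $\be=(\tau\bI_n-\bG)a$, this reads $\by+\be=\bF A^\T\wh\theta+\tau a$.
Multiply by $\bF^\T$ and use
\begin{equation}\label{eq_dual}
\bF^\T a=B^\T\wh\theta=(A^\T A)^{-1}A^\T\wh\theta
\end{equation}
to obtain \eqref{eq_ridge}.
\end{proof}

\section{Rates of convergence}\label{sec_rates}

Let $\lambda_1\ge\dots\ge\lambda_K$ be the positive eigenvalues of $A\sz A^\T$.
The effective rank of the noise, the signal-to-noise ratio and our rate are
\[
r=\frac{\tr(\sw)}{\|\sw\|},\qquad \xi=\frac{\lambda_K}{\|\sw\|},\qquad
\eps_n^2=\frac Kn+\frac nr+\left(\frac{r}{n\xi}\right)^2 .
\]
We measure the quality of a vector $\theta\in\RR^p$ by
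\[
D(\theta)=\|A^\T\theta-\beta\|_{\sz}^2+\|\theta\|_{\sw}^2 ,
\]
which is the mean square of $X^\T\theta-Z^\T\beta$. The first result reduces
classification to estimation.

\begin{prop}\label{prop_quadratic}
If $\Delta\asymp1$, then for all $\theta\in\RR^p$ and $b_0\in\RR$ the rule
$g(x)=\ind\{x^\T\theta+b_0>0\}$ satisfies
\[
\PP\{g(X)\ne Y\}-R_z^*\lesssim D(\theta)+(b_0-\beta_0)^2 .
\]
\end{prop}

The next two results bound the terms on the right for the classifier
\eqref{def_g}. Neither needs a condition on $\Delta$. All three are proved in
Section \ref{sec_proofs}.

\begin{thm}\label{thm_direction}
There is a constant $C$ such that, for every $t\ge0$,
\[
\PP\left\{D(\wh\theta)\wedge1\le C\left(\eps_n^2+\frac tn\right)\right\}
\ge1-4\exp(-t).
\]
In particular, $\EE[D(\wh\theta)\wedge1]\lesssim\eps_n^2$.
\end{thm}

\begin{prop}\label{prop_intercept}
We have
$\EE[(\wt\beta_0-\beta_0)^2\wedge1]\lesssim\EE[D(\wh\theta)\wedge1]+1/n+1/n'$.
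\end{prop}

Together they give the main theorem, in which the probability is over both
samples and an independent test point.

\begin{thm}\label{thm_risk}
If $\Delta\asymp1$, then
\[
\PP\{\wt g(X)\ne Y\}-R_z^*\ \lesssim\
\frac Kn+\frac nr+\left(\frac{r}{n\xi}\right)^2+\frac1{n'} .
\]
\end{thm}

\begin{proof}
Condition on both samples. The excess risk is at most one, so Proposition
\ref{prop_quadratic} bounds it by a constant times
$\{D(\wh\theta)\wedge1\}+\{(\wt\beta_0-\beta_0)^2\wedge1\}$. Take expectations,
and apply Proposition \ref{prop_intercept} and Theorem \ref{thm_direction}.
\end{proof}

\begin{remark}[The theorems of BW]\label{rem_compare}
With $\kappa=\lambda_1/\lambda_K$, BW assume that
\begin{equation}\label{ass_BW}
\frac{K\log n}{n}\to0,\qquad \frac nr\to0,\qquad
\frac\kappa\xi\left(1+\frac rn\right)\to0,
\end{equation}
and work with the rate
\[
\omega_n=\sqrt{\frac{K\log n}{n}}\left(1+\frac{\kappa n}{r}\right)
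+\sqrt{\frac nr}+\frac{r\sqrt\kappa}{n\xi}+\frac{\kappa}{\sqrt\xi}.
\]
Since $\kappa\ge1$, we have $\eps_n^2+(\log n)/n\le2\omega_n^2$ for $n\ge3$, and
\eqref{ass_BW} forces $\eps_n\to0$. Fix $c>0$ and take $t=c\log n$ in Theorem
\ref{thm_direction}. For large $n$ the bound there is less than one, so the
truncation can be dropped. Hence
$\|A^\T\wh\theta-\beta\|_{\sz}\lesssim\sqrt{1+c}\,\omega_n$ with probability at
least $1-4n^{-c}$. This is their Theorem 8. If $n'\gtrsim n$ and
$\Delta\asymp1$, Theorem \ref{thm_risk} gives an excess risk of order at most
$\omega_n^2$. This implies their Theorem 12, whose bound is $\omega_n^2\log n$.

For example, let $r\gtrsim n^2/K$ and $\xi\gtrsim r/\sqrt{nK}$. With
$r\asymp p$ and $\kappa\asymp1$, this is the regime in which BW obtain
$K(\log n)^2/n$ and match the minimax lower bound of \citet{BW23} up to
logarithms. Theorem \ref{thm_risk} gives $K/n$, for every $\kappa$.
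\end{remark}

\begin{remark}[The noise assumption]\label{rem_noise}
BW use (v) as a sub-Gaussian condition, although they display it only for unit
vectors $u$. They do not list independence of the entries of $V$, but their Lemma
13 applies the Hanson--Wright inequality to $\bV^\T u$, which presupposes it.

Independence cannot simply be omitted. Take $K=1$, $\pi_0=1/2$, $\Delta=1$,
$\sw=\bI_p$ and $p=\lambda_1=n^2$. Then \eqref{ass_BW} holds and
$\omega_n^2\log n\to0$. Let $V=0$ with probability $1/n$, and let
$V\sim N_p(0,\frac n{n-1}\bI_p)$ otherwise. This law satisfies the rest of (v)
with $\sigma^2=2$. With probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$, exactly one
training point $i$ is noiseless and its label is $0$. On this event $\bX$ has
rank $n$ almost surely, so $Z_iA^\T\wh\theta=Y_i=0$ and $A^\T\wh\theta=0$. The
rule $\wt g$ then ignores $Z$ and errs with probability $1/2$. Its conditional
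error is never below $R_z^*$, so its excess risk is at least $(1/2-R_z^*)/(2e)$,
a positive constant. Both theorems of BW fail for this law. The example is an
extreme case of the reweighting by noise norms described by \citet{Sha23}.

On the other hand, we use independence only to prove \eqref{bd_G} below. That
bound also follows from the conclusion
$\|\bW\bW^\T-\tr(\sw)\bI_n\|\lesssim\tr(\sw)\sqrt{n/r}$ of their Lemma 13.
Indeed, if the columns of $U$ are an orthonormal basis of the range of $A$, then
$\|\bW\bW^\T-\bG\|=\|\bW U\|^2\lesssim n\|\sw\|$ by Lemma \ref{lem_HW} with
$\Gamma=\bW U$, $M=\bI_n$ and $t=n$. Our results therefore hold, with $6$ in
place of $4$ in Theorem \ref{thm_direction}, for every sub-Gaussian noise law for
which that lemma of BW is valid.
\end{remark}

\subsection{Why no singular vectors are needed}

BW start from $A^\T\wh\theta=\bZ^+\by-\bZ^+\bW\wh\theta$ and show in their
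Section 4.1 that direct norm bounds on the last term do not tend to zero. The
obstacle is that $\bW\wh\theta$ has to absorb the residuals of the labels, so its
length is of order $\sqrt n$. What matters is that it is nearly orthogonal to the
factors, and BW establish this through the principal components of $\bX$. In the
notation of Section \ref{sec_ridge}, the main part of $\bW\wh\theta$ is $\tau a$,
and \eqref{eq_dual} computes its inner products with the columns of $\bF$
exactly. They form the ridge penalty in \eqref{eq_ridge}. The size of the
loadings enters only through $\|B\|$, which is why $\kappa$ disappears.

\section{Main proofs}\label{sec_proofs}

Replacing $(A,Z)$ by $(A\sz^{1/2},\sz^{-1/2}Z)$ changes none of $X$, $\beta_0$,
$\Delta$, $R_z^*$, $\eps_n$ and $D(\cdot)$. From now on we assume $\sz=\bI_K$, so
that $\|B\|^2=\|(A^\T A)^{-1}\|=1/\lambda_K$. Lemma \ref{lem_pop} gives
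$\EE[ZY]=\beta$, $\szy\preceq\bI_K$, $\|\beta\|\le1/2$ and
$\|\alpha_k\|\lesssim1$, and we use these facts freely.

\subsection{Proof of Theorem \ref{thm_direction}}

Put $\delta^2=\eps_n^2+t/n$. We may assume that $\delta\le c_0$ for a small
constant $c_0\le1/2$, since otherwise the claim holds with $C=c_0^{-2}$. Then
$K+t\le n\le r/2$ and $1/\xi\le r/(n\xi)\le\delta$. Let $\tau=\tr(Q\sw)$. As
$\bI_p-Q$ is a projection of rank $K$, we have
$0\le\tr(\sw)-\tau\le K\|\sw\|$, and therefore
\[
\tfrac12\,r\|\sw\|\le\tau\le r\|\sw\| .
\]

\paragraph{The matrix $\bG$.}
Apply Lemma \ref{lem_HW} to $\Gamma=\bV^\T$ and $M=\sw^{1/2}Q\sw^{1/2}$. The
rows of $\Gamma$ are independent, centered and sub-Gaussian by (v). We have
$\Gamma^\T M\Gamma=\bG$, $\EE\bG=\tau\bI_n$, $\|M\|\le\|\sw\|$ and
$\|M\|_F^2\le\tau\|\sw\|$. So, with probability at least $1-2\exp(-t)$,
\begin{equation}\label{bd_G}
\|\bG-\tau\bI_n\|\lesssim\sqrt{n\tau\|\sw\|}+n\|\sw\|
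\lesssim\tau\sqrt{n/r}\le\tau\delta .
\end{equation}

\paragraph{The matrix $\bF$.}
Apply Lemma \ref{lem_HW} to $\Gamma=(\bF,\by)\in\RR^{n\times(K+1)}$ and
$M=\bI_n$. The rows are independent copies of $(F,Y)$, where
\[
F=(Z-\alpha_Y)+\alpha_Y+B^\T\sw^{1/2}V .
\]
The first summand is $N_K(0,\szy)$, the second is bounded, as is $Y$, and
$\|B^\T\sw^{1/2}\|^2\le1/\xi\le\delta$. Hence the lemma applies with
$L\lesssim1$. Also $\EE[FY]=\beta$ and
$\|\EE[FF^\T]-\bI_K\|=\|B^\T\sw B\|\le\delta$. Reading off two blocks of
$\Gamma^\T\Gamma/n$, we find that, with probability at least $1-2\exp(-t)$,
\begin{equation}\label{bd_F}
\|n^{-1}\bF^\T\bF-\bI_K\|+\|n^{-1}\bF^\T\by-\beta\|\lesssim\delta .
\end{equation}

\paragraph{The linear system.}
Suppose that \eqref{bd_G} and \eqref{bd_F} hold. For $c_0$ small enough,
Proposition \ref{prop_ridge} applies with $\eta\lesssim\delta$. Divide
\eqref{eq_ridge} by $n$ and write the result as $SA^\T\wh\theta=v$. Since
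\[
\frac\tau n\|(A^\T A)^{-1}\|\le\frac r{n\xi}\le\delta,\qquad
\frac1n\|\bF^\T\be\|\le\frac{2\eta\|\bF\|}{\sqrt n}\lesssim\delta,
\]
the bound \eqref{bd_F} gives $\|S-\bI_K\|+\|v-\beta\|\lesssim\delta$. For $c_0$
small enough we thus have $\|S^{-1}\|\le2$, and
\[
\|A^\T\wh\theta-\beta\|=\left\|S^{-1}\{v-\beta+(\bI_K-S)\beta\}\right\|
\lesssim\delta .
\]
Finally, $\|\wh\theta\|_{\sw}^2\le2n\|\sw\|/\tau\le4n/r\le4\delta^2$. Hence
$D(\wh\theta)\lesssim\delta^2$, which is the tail bound. Integrating it over $t$
gives $\EE[D(\wh\theta)\wedge1]\le C(\eps_n^2+4/n)\le5C\eps_n^2$. \qed

\subsection{Proof of Proposition \ref{prop_quadratic}}

Let $R(b,b_0)$ be the error probability of the rule $\ind\{Z^\T b+b_0>0\}$. For
$b\ne0$,
\begin{equation}\label{eq_R}
R(b,b_0)=\pi_0\Phi\left(\frac{\alpha_0^\T b+b_0}{\|b\|_{\szy}}\right)
+\pi_1\Phi\left(-\frac{\alpha_1^\T b+b_0}{\|b\|_{\szy}}\right).
\end{equation}
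We claim that, for all $(b,b_0)\in\RR^{K+1}$,
\begin{equation}\label{bd_R}
R(b,b_0)-R_z^*\lesssim h^2,\qquad
\text{where }h^2=\|b-\beta\|^2+(b_0-\beta_0)^2 .
\end{equation}
Since $\Delta\asymp1$, Lemma \ref{lem_pop} shows that $\|\beta\|$ and all
eigenvalues of $\szy$ are of order one, and that $|\beta_0|\lesssim1$. If
$h>\|\beta\|/2$, then \eqref{bd_R} holds because $R\le1$. Otherwise, move from
$(\beta,\beta_0)$ to $(b,b_0)$ along a segment at unit speed. Formula
\eqref{eq_R} is a fixed smooth function of the three scalars
$\alpha_0^\T b+b_0$, $\alpha_1^\T b+b_0$ and $b^\T\szy b>0$. Along the segment,
these scalars and their first two derivatives are $O(1)$, and the third is
bounded away from zero. The second derivative of $R$ along the segment is
therefore $O(1)$, uniformly in $K$. The first derivative vanishes at the global
minimizer $(\beta,\beta_0)$, so Taylor's formula gives \eqref{bd_R}.

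By (i), $\PP\{g(X)\ne Y\}=\EE R(A^\T\theta,\,b_0+W^\T\theta)$. The proposition
follows from \eqref{bd_R}, because $W^\T\theta$ has mean zero and variance
$\|\theta\|_{\sw}^2$. \qed

\subsection{Proof of Proposition \ref{prop_intercept}}

Let $T_k=\wt\mu_k^\T\wh\theta-\alpha_k^\T\beta$, and let $\rho\in(0,1]$ be as in
Lemma \ref{lem_pop}. By \eqref{def_beta} and \eqref{def_g},
\[
\wt\beta_0-\beta_0=-\tfrac12(T_0+T_1)-(T_1-T_0)\,\ell(\wh\pi_1)
+\rho\{\ell(\wh\pi_1)-\ell(\pi_1)\}.
\]
The function $\ell$ is bounded on $[0,1]$ and differentiable at $\pi_1$, so
$|\ell(q)-\ell(\pi_1)|\lesssim|q-\pi_1|$ for all $q\in[0,1]$. Thus
\[
(\wt\beta_0-\beta_0)^2\lesssim T_0^2+T_1^2+(\wh\pi_1-\pi_1)^2,
\]
and the last term has expectation at most $1/n$. Condition on the training
sample and on the hold-out labels. If $\wt n_k\ge1$, then $T_k$ has conditional
mean and variance
\[
\alpha_k^\T(A^\T\wh\theta-\beta)\qquad\text{and}\qquad
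\frac{\|A^\T\wh\theta\|_{\szy}^2+\|\wh\theta\|_{\sw}^2}{\wt n_k}.
\]
On the event
$\cE=\{D(\wh\theta)\le1,\ \wt n_0\ge n'\pi_0/2,\ \wt n_1\ge n'\pi_1/2\}$, which
is determined by the conditioning, its conditional second moment is therefore
$O(D(\wh\theta)+1/n')$. Consequently,
\[
\EE[(\wt\beta_0-\beta_0)^2\wedge1]
\lesssim\EE[D(\wh\theta)\wedge1]+\frac1n+\frac1{n'}+\PP(\cE^c).
\]
The inequalities of Markov and Chebyshev give
$\PP(\cE^c)\le\EE[D(\wh\theta)\wedge1]+4/(n'\pi_0\pi_1)$, which completes the
proof. \qed

\section{Auxiliary lemmas}\label{sec_aux}

Both lemmas are standard, and we prove them for completeness. The first collects
the algebra of linear discriminant analysis; compare \citet{BW23}.

\begin{lemma}\label{lem_pop}
Let $\sz=\bI_K$ and $\rho=1-(\alpha_1-\alpha_0)^\T\beta$. Then
$\beta=\EE[ZY]=\pi_1\alpha_1=-\pi_0\alpha_0$,
\[
\rho=\frac1{1+\pi_0\pi_1\Delta^2},\qquad
\rho\,\bI_K\preceq\szy\preceq\bI_K,\qquad
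\|\beta\|^2=\pi_0\pi_1(1-\rho),
\]
and the rule $\ind\{z^\T\beta+\beta_0>0\}$ attains $R_z^*$.
\end{lemma}

\begin{proof}
Put $\nu=\alpha_1-\alpha_0$, so that $\beta=\pi_0\pi_1\nu$ and
$\rho=1-\pi_0\pi_1\|\nu\|^2$. The expressions for $\beta$ follow from
$\pi_0\alpha_0+\pi_1\alpha_1=0$. By the law of total covariance,
$\szy=\bI_K-\pi_0\pi_1\nu\nu^\T$. This positive definite matrix maps $\nu$ to
$\rho\nu$ and fixes the vectors orthogonal to $\nu$. Hence $\rho>0$ and
$\Delta^2=\|\nu\|^2/\rho$, and the displayed claims follow. Finally, the
posterior log-odds are
\[
\log\frac{\PP\{Y=1\mid Z=z\}}{\PP\{Y=0\mid Z=z\}}
=\left(z-\frac{\alpha_0+\alpha_1}2\right)^\T\szy^{-1}\nu+\log\frac{\pi_1}{\pi_0}
=\frac{z^\T\beta+\beta_0}{\pi_0\pi_1\rho},
\]
so the stated rule is the Bayes rule.
\end{proof}

The second is the usual combination of the Hanson--Wright inequality with a net,
which BW also use in their Lemma 13.

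\begin{lemma}\label{lem_HW}
Let $\Gamma\in\RR^{m\times d}$ have independent rows, with
$\|(\Gamma u)_i\|_{\psi_2}\le L$ for all $i$ and all unit vectors $u$. Let
$M\in\RR^{m\times m}$ be symmetric and deterministic. Assume that the rows are
centered or that $M=\bI_m$. For every $t\ge0$, with probability at least
$1-2\exp(-t)$,
\[
\left\|\Gamma^\T M\Gamma-\EE[\Gamma^\T M\Gamma]\right\|
\le CL^2\left\{\|M\|_F\sqrt{d+t}+\|M\|(d+t)\right\},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
If $M=\bI_m$, multiplying the rows by independent random signs centers them and
leaves $\Gamma^\T\Gamma$ unchanged. So we may assume that the rows are centered.
For a unit vector $u$, the entries of $x=\Gamma u$ are independent and centered,
with $\|x_i\|_{\psi_2}\le L$. For such a vector, the Hanson--Wright inequality
\citep[Theorem 1.1]{RV13} states that
\[
\PP\left\{|x^\T Mx-\EE[x^\T Mx]|>s\right\}
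\le2\exp\left\{-c\min\left(\frac{s^2}{L^4\|M\|_F^2},\frac{s}{L^2\|M\|}\right)\right\}
\]
for all $s\ge0$, with an absolute constant $c>0$. There is a set of at most $9^d$
unit vectors over which $\|H\|\le2\max_u|u^\T Hu|$ for every symmetric
$H\in\RR^{d\times d}$ \citep[Lemmas 5.2 and 5.4]{Ver12}. Let $s$ be half of the
claimed bound. For $C$ large enough, the probability above is at most
$2\cdot9^{-d}\exp(-t)$, and a union bound over the set finishes the proof.
\end{proof}

\end{document}
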